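# Simple Projections Between Dressians of Different Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability distributions on tropical spaces of different dimensions can be compared through *simple projections*, the max-plus matrices with at least one real entry per row and at most one per column. Talbut et al. (2023) asked which of these maps send phylogenetic trees to phylogenetic trees. Tree space is the Dressian of rank two, and we solve the problem for Dressians of every rank. For $2\le \ell\le m-2$, a simple projection maps $\mathrm{Dr}(k,n)$ into $\mathrm{Dr}(\ell,m)$ if and only if, up to duality, it is induced by a direct sum of $m$ pointed valuated matroids. This is a tropical counterpart, for simple projections, of the theorems of Chow and Westwick on maps between Grassmannians. For target trees with at least five leaves, the maps shift pendant edges, discard leaves and merge groups of leaves by complete linkage. We show that surjective matrices need not be induced by any valuated matroid, even when they preserve trees. We also classify the arbitrary tropical matrices all of whose tensor powers preserve valuated matroids.

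**Keywords:** Dressian; linear preserver; phylogenetic tree space; simple projection; valuated matroid.

## 1 Introduction

Data sets that lie in different spaces must be carried to a common space before they can be compared. For measures on tropical projective tori, Talbut et al. (2023) do this by optimising a Wasserstein distance over simple projections, which they single out as the surjective tropical matrices whose fibres have constant dimension. Their motivating data are phylogenetic trees, but a simple projection rarely sends trees to trees. They therefore ask for a parametric description of those that do, and whether it suffices to optimise over these.

The first question is the rank-two case of a basic problem in tropical geometry. Trees are tropical lines (Speyer and Sturmfels, 2004), and tropical linear spaces of any dimension are parametrised by *Dressians*, whose points are valuated matroids (Dress and Wenzel, 1992; Herrmann et al., 2009). Which tropical linear maps send one Dressian into another? Over a field, the corresponding question for Grassmannians was answered by Chow (1949) and Westwick (1974). Tropically, many constructions of such maps are known, including induction through linking systems and tropical exterior powers (Kobayashi and Murota, 2007; Frenk, 2013; Mundinger, 2018; Husić et al., 2024; Brandenburg et al., 2026). The converse results that we know of concern the symmetries of a single tree space (Abreu and Pacini, 2018; Grindstaff, 2020).

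In this work we classify the simple projections between Dressians of arbitrary ranks and sizes, excluding only the trivial targets that fill their ambient space. Up to duality, every such map splits the source ground set into blocks, one for each target element, and acts on each block through a valuated matroid. Nothing in the hypothesis relates the two ground sets. The blocks, and the exchange axiom within them, are forced by the tropical Plücker relations.

Our strategy is to study the map near the star trees and their higher-rank analogues. Near a generic star, we show that the map is a minor. We then determine how this minor changes from one region of linearity to the next, and assemble the local pieces into one convex function, from which a valuated matroid can be read off.

Section 2 gives the background and Section 3 develops the tools. Section 4 proves the classification and answers both questions of Talbut et al. (2023). Section 5 treats matrices that are not simple, and Section 6 discusses what remains open.

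## 2 Background and Preliminaries

*Notation.* We use the max-plus convention on $\overline{\mathbb R}=\mathbb R\cup\{-\infty\}$. Throughout, $E$ and $E'$ are disjoint sets of sizes $n$ and $m$. We write $\mathbf 1_B$ for the indicator vector of $B$, $w(B)=\sum_{i\in B}w_i$, and $Rab=R\cup\{a,b\}$. A *root* is a vector $e_i-e_j$ with $i\ne j$. Two sets are *adjacent* if their indicator vectors differ by a root.

### 2.1 Valuated Matroids and Dressians

**Definition 1 (Valuated matroid).** A function $\omega:2^\Omega\to\overline{\mathbb R}$ on a finite set $\Omega$, not identically $-\infty$, is a *valuated matroid* if, whenever $\omega(X)$ and $\omega(Y)$ are real and $i\in X\setminus Y$, there is $j\in Y\setminus X$ with
$$\omega(X)+\omega(Y)\le \omega(X-i+j)+\omega(Y+i-j).$$

The sets with real value are the bases of a matroid, whose rank, loops, coloops and components we attribute to $\omega$. An *edge* of an arbitrary function $\omega:2^\Omega\to\overline{\mathbb R}$, not identically $-\infty$, is a pair $\{X,Y\}$ that is the full set of maximisers of $\omega(\cdot)+w(\cdot)$ for some $w\in\mathbb R^\Omega$. Its *direction* is $\pm(\mathbf 1_X-\mathbf 1_Y)$.

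**Proposition 2** (Gelfand et al., 1987; Murota, 2003, Chapter 6).

1. *A function $\omega$, not identically $-\infty$, is a valuated matroid if and only if all its edge directions are roots.*
2. *Let $\omega,\omega'$ be valuated matroids. Each of the following is a valuated matroid or identically $-\infty$: the dual $\omega^*(X)=\omega(\Omega\setminus X)$; the union $(\omega\vee\omega')(X)=\max_{Y\subseteq X}\{\omega(Y)+\omega'(X\setminus Y)\}$; and any slice, obtained by fixing the intersection of $X$ with a given subset of $\Omega$.*

On disjoint ground sets the union is the direct sum $\omega\oplus\omega'$.

**Definition 3 (Dressian).** An *octahedron* in $\binom Ek$ is given by a $(k-2)$-set $R$ and four further elements $a,b,c,d$. A vector $x$ indexed by $\binom Ek$ satisfies the *three-term relations* if, on every octahedron, the maximum of
$$x_{Rab}+x_{Rcd},\qquad x_{Rac}+x_{Rbd},\qquad x_{Rad}+x_{Rbc}\tag{1}$$
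is attained at least twice. The real vectors satisfying these relations form the *Dressian* $\mathrm{Dr}(k,n)$.

Equivalently, $\mathrm{Dr}(k,n)$ consists of the valuated matroids for which every $k$-set is a basis (Murota, 2003, Chapter 6). The *Stiefel image* $\mathrm{St}(k,n)$ consists of the vectors of tropical maximal minors of real $k\times n$ matrices. If $\mathrm{TrGr}(k,n)$ is the tropical Grassmannian over any algebraically closed field, then (Fink and Rincón, 2015)
$$\mathrm{St}(k,n)\subseteq \mathrm{TrGr}(k,n)\subseteq \mathrm{Dr}(k,n).\tag{2}$$
For $k=2$, the relations are the four-point condition, and tropical tree space is $\mathcal T_N=\mathrm{Dr}(2,N)/\mathbb R\mathbf 1$.

### 2.2 Tropical Matrices

We consider matrices $T$ over $\overline{\mathbb R}$ with rows indexed by $J\in\binom{E'}{\ell}$ and columns by $B\in\binom Ek$, acting by
$$(Tx)_J=\max_B\{T_{J,B}+x_B\}.$$
Until Section 5.2, every row is assumed to have a real entry. Then $T$ induces a map of tropical projective tori. The *dual* of $T$ is given by $T^*_{J,B}=T_{E'\setminus J,B}$. Note that $Tx\in\mathrm{Dr}(\ell,m)$ if and only if $T^*x\in\mathrm{Dr}(m-\ell,m)$.

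**Definition 4 (Simple projection).** The matrix $T$ is a *simple projection* if no column has two real entries.

This is the definition of Talbut et al. (2023), except that we allow square matrices. If $\ell\le1$ or $\ell\ge m-1$, the target has no octahedra and there is nothing to preserve. In Sections 3 and 4 we therefore assume $2\le\ell\le m-2$.

### 2.3 Linear Maps Between Classical Grassmannians

Westwick (1974) studied the linear maps between exterior powers that send decomposable vectors to decomposable vectors. Unless its whole image is decomposable, such a map is a composition of exterior powers of linear maps and dualities; see also Kasman et al. (2008). This theorem is our model, although we do not use it. Its direct tropical translation fails, as Example 17 will show.

## 3 Building Matroidal Tools

We first construct the maps that appear in the classification. We then collect the tools needed to show that there are no others.

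### 3.1 Block Projections

**Definition 5 (Block projection).** Partition $E$ into blocks $A_a$, for $a\in E'$. For each $a$, let $\omega_a$ be a valuated matroid of rank $r_a$ on $A_a\cup\{a\}$ in which $a$ is neither a loop nor a coloop. Suppose that $\sum_a r_a=k+m-\ell$, and put $\omega=\bigoplus_a\omega_a$. The associated *block projection* is
$$T_{J,B}=\omega\big(B\cup(E'\setminus J)\big).\tag{3}$$

**Example 6.** Elements of $E$ that are loops of $\omega$ are deleted, and coloops are contracted. If $\omega_a$ has rank one, then $a$ stands for the best available element of $A_a$. If $\omega_a$ is uniform of rank $r$, then $B$ must use $r$ elements of $A_a$ when $a\in J$, and $r-1$ otherwise.

The next statement is an instance of induction through linking systems (Kobayashi and Murota, 2007).

**Proposition 7.** *A block projection is a simple projection and maps $\mathrm{Dr}(k,n)$ into $\mathrm{Dr}(\ell,m)$.*

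*Proof.* Given $J$, choose for each $a$ a basis of $\omega_a$ that contains $a$ exactly when $a\notin J$. Their union gives a real entry in row $J$. If $T_{J,B}$ is real, then $J=\{a:|B\cap A_a|=r_a\}$, so $T$ is simple. Finally, $(Tx)_J=(x\vee\omega^*)(E\cup J)$, and Proposition 2 applies. ∎

We will recognise the direct sum from its edges.

**Lemma 8.** *Let $\omega$ be a valuated matroid on $E\cup E'$ with no edge of direction $e_a-e_b$ for $a,b\in E'$. Then there is a partition of $E$ into sets $A_a$ such that $\omega=\bigoplus_a\omega_a$, with $\omega_a$ a valuated matroid on $A_a\cup\{a\}$.*

*Proof.* Suppose that distinct $a,b\in E'$ lie in one component, and hence on a common circuit $Z$. Extend $Z-b$ to a basis $X$. Then $X-a+b$ is also a basis. Put large positive weights on $X-a$ and large negative weights outside $X+b$, and weight $a,b$ so that these two bases tie. They then form an edge, a contradiction.

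We may therefore group the components into sets $A_a\cup\{a\}$. It remains to show that the values of $\omega$ split along any decomposition of its matroid into two summands. Let $X,X'$ be adjacent bases of one summand, and $Y,Y'$ adjacent bases of the other. The exchange axiom, applied in both directions, gives
$$\omega(X\cup Y)+\omega(X'\cup Y')=\omega(X'\cup Y)+\omega(X\cup Y').$$
Any two bases of a matroid are joined by a chain of adjacent bases. Hence $\omega(X\cup Y)$ is a function of $X$ plus a function of $Y$. Up to constants, both functions are slices of $\omega$. ∎

### 3.2 Test Vectors

For $w\in\mathbb R^E$ and a matroid $\mathsf M$ of rank $k$ on $E$, let $x^{w,\mathsf M}$ take the value $w(B)$ on each basis $B$ and $-\infty$ elsewhere. When every $k$-set is a basis, we write $x^w$ and call it a *star*.

**Lemma 9.** *Suppose that $T$ maps $\mathrm{St}(k,n)$ into $\mathrm{Dr}(\ell,m)$. Then $Tx^{w,\mathsf M}$ satisfies the three-term relations whenever the bases of $\mathsf M$ are*

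1. *all $k$-sets, or all but one;*
2. *all $k$-sets except two distinct non-adjacent ones; or*
3. *the transversals of $k$ disjoint non-empty classes.*

*Proof.* In each case the bases are the transversals of some sets $P_1,\dots,P_k$. To omit $B$, use $(E\setminus B,E,\dots,E)$. To omit $B$ and $B'$, use $(E\setminus B,E\setminus B',E,\dots,E)$. A third $k$-set $X$ could fail to be a transversal only if $X\setminus B=X\setminus B'$ were a singleton, and then $B$ and $B'$ would be adjacent.

Form the matrix whose $(s,i)$ entry is $w_i$ if $i\in P_s$ and $-t$ otherwise. Its vector of maximal minors tends to $x^{w,\mathsf M}$ as $t\to\infty$. Both $T$ and the three-term relations pass to this limit. ∎

### 3.3 Additive and Piecewise Affine Functions

A function $h$ from $\binom{E'}\ell$ to a real vector space is *additive* if $h(J)=\sum_{a\in J}v_a$ for some *coefficients* $v_a$. The coefficients are unique and depend linearly on $h$. The next three lemmas are elementary. Part 2 of the first is a known fact about the Johnson scheme; see Filmus and Ihringer (2019).

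**Lemma 10.**

1. *A function $h$ is additive if and only if its three sums (1) agree on every octahedron.*
2. *An additive function with values in $\{0,1\}$ is constant, or is the indicator of $a\in J$ or of $a\notin J$ for some $a$. In the last two cases its coefficients are constant on $E'\setminus\{a\}$.*

*Proof.* Additive functions have equal sums. Conversely, equality of the sums says that $h(X+b)-h(X+c)$ is unchanged when the $(\ell-1)$-set $X\subseteq E'\setminus\{b,c\}$ is replaced by an adjacent one. This difference is therefore a constant $D_{bc}$. Since $\ell-1\le m-3$, we can choose $X$ avoiding $b,c,d$, which gives $D_{bc}+D_{cd}=D_{bd}$. Hence $D_{bc}=v_b-v_c$ for some vectors $v_b$. Then $h(J)-\sum_{a\in J}v_a$ is a constant, which we absorb into the coefficients.

For part 2, any two coefficients differ by $0$ or $\pm1$. So they take one value, or two values differing by $1$. If each of two values occurred twice, we would have $h(Rab)-h(Rcd)=2$ on some octahedron. So one value occurs just once. ∎

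**Lemma 11.** *Let $(v_a)$ be a family of at least three vectors in $\mathbb R^E$ whose pairwise differences are roots. There are a unique sign $\sigma$ and a unique injection $a\mapsto i_a\in E$ such that $v_a-v_b=\sigma(e_{i_a}-e_{i_b})$ for all $a,b$.*

*Proof.* Fix $a_0$. Any two of the roots $v_a-v_{a_0}$ differ by a root, so they share either their positive index or their negative index, but not both. Suppose that two of them are $e_i-e_j$ and $e_{i'}-e_j$. Every other one has negative index $j$, since it cannot have both $i$ and $i'$ as its positive index. Thus either all share the negative index, giving $\sigma=1$, or all share the positive index, giving $\sigma=-1$. The shared index must be $i_{a_0}$, and it determines the others. ∎

The *chambers* of a finite hyperplane arrangement are the components of its complement. A *wall* is a common facet of two chambers. Any two chambers are joined by a sequence of wall crossings.

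**Lemma 12.** *Assign a vector to each chamber, and suppose that its jump across every wall is normal to that wall. Then these vectors are the gradients of a continuous function $g$ that is affine on each chamber. If every non-zero jump points in the direction of crossing, then $g$ is convex.*

*Proof.* Let $V$ be the resulting bounded vector field. The distribution $\partial_jV_i$ is the sum, over the walls, of surface measure multiplied by the $i$th coordinate of the jump and the $j$th coordinate of the unit normal. This is symmetric in $i$ and $j$, so $V$ is the gradient of a Lipschitz function $g$. Under the last hypothesis, $g$ has non-decreasing slope along generic lines, and convexity follows by continuity. ∎

## 4 Dressian-Preserving Projections for Different Dimensions

We now prove the main theorem, and then specialise it to phylogenetic trees.

### 4.1 The Classification

**Theorem 13.** *Let $2\le\ell\le m-2$, and let $T$ be a simple projection with rows $\binom{E'}\ell$ and columns $\binom Ek$. The following are equivalent:*

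1. *$T$ maps $\mathrm{Dr}(k,n)$ into $\mathrm{Dr}(\ell,m)$;*
2. *$T$ maps $\mathrm{TrGr}(k,n)$ into $\mathrm{Dr}(\ell,m)$;*
3. *$T$ maps $\mathrm{St}(k,n)$ into $\mathrm{Dr}(\ell,m)$;*
4. *$T$ or $T^*$ is a block projection.*

*Proof.* Proposition 7 and the inclusions (2) give $4\Rightarrow1\Rightarrow2\Rightarrow3$. Assume 3, and consider the convex functions
$$f_J(w)=(Tx^w)_J=\max_B\{T_{J,B}+w(B)\},\qquad w\in\mathbb R^E.$$
Let $\mathcal H$ be the arrangement of hyperplanes on which two real terms in the same row are equal. On a chamber of $\mathcal H$, each row $J$ has a unique maximiser $B_J$, and $\nabla f_J=\mathbf 1_{B_J}$. The sets $B_J$ are distinct because $T$ is simple.

**Step 1: the structure on a chamber.** Fix $w$ in a chamber. Replacing the coordinate $B_J$ of $x^w$ by $-\infty$ strictly lowers coordinate $J$ of the image. Since $T$ is simple, it changes no other coordinate.

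Suppose that the three sums of $Tx^w$ on some octahedron are not all equal. Then exactly two are maximal. Take $J$ occurring in one of these two and remove $B_J$. The maximum becomes unique, contradicting Lemma 9(1). By Lemma 10, $J\mapsto f_J(w)$ is therefore additive. By continuity this holds for every $w$, so
$$f_J(w)=\sum_{a\in J}p_a(w),\tag{4}$$
where each $p_a$ is continuous and affine on chambers. Writing $v_a=\nabla p_a$ on a chamber, we have $\mathbf 1_{B_J}=\sum_{a\in J}v_a$.

Next take adjacent sets $J=Rab$ and $J'=Rac$. As $\ell\le m-2$, they lie in an octahedron with a fourth element $d$. If $B_J$ and $B_{J'}$ were not adjacent, we could remove both. The sum indexed by $Rad$ and $Rbc$ would then be the unique maximum, contradicting Lemma 9(2). Hence all differences $v_b-v_c$ are roots. Lemma 11 now attaches a sign $\sigma$ and an injection $a\mapsto i_a$ to each chamber.

**Step 2: crossing a wall.** Take two chambers that share a wall, and mark the data of the second with primes. Let $u$ be the normal of the wall that has entries in $\{0,\pm1\}$ and points into the second chamber. Continuity and convexity of $f_J$ give
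$$\mathbf 1_{B'_J}-\mathbf 1_{B_J}=\lambda_Ju\tag{5}$$
with $\lambda_J\ge0$. Comparing entries shows that $\lambda_J\in\{0,1\}$. Moreover $\lambda$ is additive, so Lemma 10(2) applies.

If $\lambda$ is constant, all differences $v_b-v_c$ are unchanged across the wall. Otherwise there is one element $a$ such that they are unchanged for $b,c\ne a$. Since $m-1\ge3$, uniqueness in Lemma 11 gives $\sigma'=\sigma$ in both cases. It also gives $i'_b=i_b$, for all $b$ in the first case and for all $b\ne a$ in the second.

The sign is thus the same on all chambers. Passing to $T^*$ reverses it and preserves the hypotheses, so we may assume $\sigma=1$. On a chamber, $\mathbf 1_{B_J}-\sum_{a\in J}e_{i_a}$ is then independent of $J$. Each $a$ belongs to some sets $J$ and not to others, so
$$B_J=C\cup i(J)\tag{6}$$
for a set $C$ disjoint from $i(E')$, where $i(J)=\{i_a:a\in J\}$. Evaluating (5) at a set containing $a$ and at a set omitting $a$ leaves four types of wall:

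| Type | $\lambda_J=1$ | Jump of $\mathbf 1_C$ | Change in the injection |
|---|---|---|---|
| I | never | $0$ | none |
| II | always | $u$ | none |
| III | when $a\in J$ | $0$ | $e_{i'_a}-e_{i_a}=u$ |
| IV | when $a\notin J$ | $u$ | $e_{i'_a}-e_{i_a}=-u$ |

**Step 3: walls of types II–IV have roots as normals.** This is immediate for types III and IV. For type II, write $C\setminus C'=\{r_1,\dots,r_h\}$ and $C'\setminus C=\{s_1,\dots,s_h\}$, and suppose that $h\ge2$.

Choose $w$ on the wall and on no other hyperplane of $\mathcal H$. Any two maximisers of a row at $w$ differ by $\pm u$, so a row has at most two. The maximisers of row $J$ are therefore exactly $C\cup i(J)$ and $C'\cup i(J)$.

Fix an octahedron $(R;a,b,c,d)$. Consider the singletons contained in $(C\cap C')\cup i(R)$, together with the pairs
$$\{i_a,s_1\},\quad\{i_b,s_2\},\quad\{i_c,r_1\},\quad\{i_d,r_2\},\quad\{r_t,s_t\}\ \ (3\le t\le h).$$
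These are $(k-\ell-h)+(\ell-2)+4+(h-2)=k$ disjoint classes. Let $\mathsf M$ have their transversals as bases. (Similar pairings appear in Kasman et al., 2008.)

For $J$ in the octahedron, $C\cup i(J)$ is a basis exactly when $J=Rab$, and $C'\cup i(J)$ is a basis exactly when $J=Rcd$. So $Tx^{w,\mathsf M}$ agrees with $Tx^w$ at these two sets and is strictly smaller at the other four. By (4), the three sums of $Tx^w$ are equal. Hence $Tx^{w,\mathsf M}$ has a unique maximal sum, contradicting Lemma 9(3). Thus $h=1$, and $u$ is a root.

**Step 4: extending $T$ to rows of every size.** By the table and Lemma 12, there is a continuous function $g$ with gradient $\mathbf 1_C$ on each chamber. Put $g_a=p_a-g/\ell$. By (6) we have $v_a=\mathbf 1_C/\ell+e_{i_a}$, so $\nabla g_a=e_{i_a}$. Equation (4) becomes
$$f_J=g+\sum_{a\in J}g_a.$$
Use this formula to define $f_J$ for *every* subset $J\subseteq E'$. Its gradient on a chamber is $\mathbf 1_{C\cup i(J)}$. The table shows that this gradient jumps by $0$ or $u$ across each wall, whatever the size of $J$. Every $f_J$ is therefore convex, and is the maximum of its affine pieces.

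Define $\omega$ on subsets of $E\cup E'$ as follows. Let $\omega(B\cup(E'\setminus J))$ be the constant term of the piece of $f_J$ with gradient $\mathbf 1_B$, or $-\infty$ if there is no such piece. A real entry $T_{J,B}$ is the unique maximiser in its row when $w$ is near a large multiple of $\mathbf 1_B$. Hence (3) holds for $|J|=\ell$ and $|B|=k$.

**Step 5: $\omega$ is a direct sum of valuated matroids.** For $(w,z)\in\mathbb R^E\times\mathbb R^{E'}$, we have
$$\Phi(w,z):=\max_X\{\omega(X)+(w,z)(X)\}=\max_{J\subseteq E'}\{f_J(w)+z(E'\setminus J)\}=g(w)+\sum_{a\in E'}\max\{g_a(w),z_a\}.$$
The functions $g$ and $g_a$ are locally affine away from the hyperplanes that contain walls of types II–IV. By Step 3 and the last expression, $\Phi$ is locally affine outside finitely many hyperplanes with normals
$$e_i-e_j\quad\text{or}\quad e_i-e_a\qquad(i,j\in E,\ a\in E').\tag{7}$$

Let $\{X,Y\}$ be an edge of $\omega$. Near a weight that exposes it, $\Phi$ is the maximum of two affine functions. So $\Phi$ is non-differentiable on an open piece of a hyperplane with normal $\mathbf 1_X-\mathbf 1_Y$. This piece lies in one of the finitely many hyperplanes above, and hence $\mathbf 1_X-\mathbf 1_Y$ is, up to sign, one of the vectors (7).

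By Proposition 2, $\omega$ is a valuated matroid. It has no edge of direction $e_a-e_b$, so Lemma 8 gives $\omega=\bigoplus_a\omega_a$. By (3), its rank is $k+m-\ell$. Since every row of $T$ has a real entry, no element of $E'$ is a loop or a coloop. Thus $T$ is a block projection. ∎

For self-maps we obtain a linear tropical form of Chow's theorem, in which simplicity need not be assumed.

**Corollary 14.** *Let $2\le k\le n-2$, and let $T$ be any tropical matrix that maps $\mathrm{Dr}(k,n)/\mathbb R\mathbf 1$ into itself, either injectively or surjectively. Then there are a permutation $\pi$ and $t\in\mathbb R^n$ such that $(Tx)_J=x_{\pi(J)}+t(J)$, or else $n=2k$ and $T^*$ has this form.*

*Proof.* Suppose that the map is injective. Fix a column $B$ and take $w=-s\mathbf 1_B$ with $s$ large. Lowering coordinate $B$ of $x^w$ gives another point of the Dressian. This changes the image only if some row has its sole real entry in column $B$.

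Suppose instead that the map is surjective. Fix a row $J$, and write the star $y_{J'}=s|J'\cap J|$ as $Tx$. Let column $B$ attain the maximum in row $J$. A second real entry $T_{J',B}$ would give $T_{J',B}-T_{J,B}\le y_{J'}-y_J\le -s$, which is false for large $s$. (This is the argument of the surjectivity lemma of Talbut et al., 2023.)

Since $T$ is square, in both cases it has exactly one real entry in each row and column. By Theorem 13, $T$ or $T^*$ is a block projection. Its $n$ blocks are non-empty, so they are singletons and every $r_a$ is $1$. The rank condition then forces its rows to have size $k$, and (3) gives the stated form. ∎

### 4.2 Implications: Phylogenetic Trees

We can now answer the two open problems in Section 4.2 of Talbut et al. (2023). The first asks for a parametrisation.

**Corollary 15.** *Let $M\ge5$. A simple projection $T$ maps $\mathcal T_N$ into $\mathcal T_M$ if and only if there are disjoint non-empty sets $A_1,\dots,A_M\subseteq\{1,\dots,N\}$ and real numbers $t_i$ such that*
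$$(Tx)_{ab}=\max_{i\in A_a,\ j\in A_b}\{x_{ij}+t_i+t_j\}.\tag{8}$$
*For $M=4$, the condition is that $T$ or $T^*$ has this form.*

*Proof.* If $T$ is a block projection, then $\sum_ar_a=M$, so every $r_a$ equals $1$. Discard the loops from each $A_a$, and set $t_i=\omega_a(i)-\omega_a(a)+\frac12\sum_c\omega_c(c)$ for $i\in A_a$. Then (3) becomes (8). Conversely, (8) is a block projection in which the unused leaves are loops. If $T^*$ is a block projection, then $\sum_ar_a=4$, which forces $M=4$. ∎

Every tree-preserving simple projection with $M\ge5$ is thus an operation on leaves. It shifts the pendant edges, discards some leaves, and merges the others into groups by complete linkage. For $N=6$ and $M=5$ there are $2520$ possible supports.

The second problem asks whether the infimum of $W_p(T_*\mu,\nu)$ is unchanged when $T$ is restricted to tree-preserving maps. Here $W_p$ is the Wasserstein distance for the tropical metric $d_{\rm tr}(x,y)=\max(x-y)-\min(x-y)$. The answer is no.

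**Corollary 16.** *Let $N>M\ge4$ and $1\le p<\infty$. There is a non-empty open set of pairs $(\mu,\nu)$, of probability measures on $\mathcal T_N$ and $\mathcal T_M$ with finite $p$th moments, for which the infimum over all simple projections is strictly smaller than the infimum over the tree-preserving ones.*

*Proof.* Let $y\in\mathcal T_M$ have $y_{12}=-2$ and all other coordinates $0$. Some simple projection sends $\mathbf 0$ to $y$. By (4), a tree-preserving one sends $\mathbf 0$ to an additive vector $z$, and
$$2=(y-z)_{13}+(y-z)_{24}-(y-z)_{12}-(y-z)_{34}\le2\,d_{\rm tr}(y,z).$$
So at $(\delta_{\mathbf 0},\delta_y)$ the first infimum is $0$ and the second is at least $1$. Tropical matrices are non-expansive (Talbut et al., 2023), so both infima are $1$-Lipschitz in each measure. The inequality therefore persists whenever $W_p(\mu,\delta_{\mathbf 0})+W_p(\nu,\delta_y)<1/2$. ∎

## 5 General Tropical Matrices

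One might expect every sufficiently non-degenerate Dressian-preserving matrix to have the form (3), up to duality, for some valuated matroid $\omega$ that need not be a direct sum. We show that this is false, and then give a hypothesis under which it is true.

### 5.1 Surjectivity Is Not Enough

**Example 17.** Let $M\ge4$, and take the leaves $1,\dots,M$ together with $Z=\{p,q,r,s\}$. Put
$$h_a=\max_{j\in Z}x_{aj},\qquad U=\max\{x_{pq},x_{rs}\},\qquad (Tx)_{ab}=\max\{x_{ab},h_a,h_b,U\}.$$
This map of tori is surjective, since the coordinates meeting $Z$ can be made very negative. Among the pairs inside $Z$, each row has support $\{pq,rs\}$, which is not a matroid. By Proposition 2, neither $T$ nor $T^*$ has the form (3) for a valuated matroid $\omega$.

Nevertheless $y=Tx$ is a tree whenever $x$ is. First, $y^0_{ab}=\max\{x_{ab},h_a,h_b\}$ is a tree. To see this, merge $Z$ into one leaf by (8), take the union with the uniform matroid of rank one, and take the slice of sets containing the merged leaf.

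The four-point condition gives $x_{ab}+U\le h_a+h_b$. Let $A=\{a:h_a<U\}$. For $a\in A$, it follows that $y_{ab}=U$ if $b\in A$, and $y_{ab}=y^0_{ab}=h_b$ if $b\notin A$. On pairs outside $A$ we have $y=y^0$. Now consider a quartet.

- If at most one leaf lies in $A$, its sums are those of $y^0$.
- If exactly two do, and the other two are $b,c$, its sums are $U+y_{bc}$ and twice the value $h_b+h_c$, and $U+y_{bc}\le h_b+h_c$.
- If at least three do, its three sums are equal.

### 5.2 Stability Under Tensor Powers

We now let the rows and columns of $T$ range over all subsets of $E'$ and $E$, and assume only that some entry is real. The power $T^{\otimes s}$ acts on $s$ disjoint copies of the ground sets, with entries $\sum_tT_{J_t,B_t}$. A matrix *preserves valuated matroids* if it sends each of them to a valuated matroid or to the constant $-\infty$.

The three cases below parallel those of Borcea and Brändén (2009) for preservers of real stability. The idea of testing all tensor powers comes from the theory of positive maps (Müller-Hermes et al., 2016).

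**Theorem 18.** *All powers $T^{\otimes s}$, $s\ge1$, preserve valuated matroids if and only if one of the following holds:*

1. *$T_{J,B}=\alpha(J)+\beta(B)$, where $\alpha$ is a valuated matroid and $\beta$ is arbitrary;*
2. *$B\cup(E'\setminus J)\mapsto T_{J,B}$ is a valuated matroid;*
3. *$B\cup J\mapsto T_{J,B}$ is a valuated matroid.*

*Proof.* Each class is closed under tensor powers. The first clearly consists of preservers. The other two do as well, by the formula in the proof of Proposition 7 and duality.

For the converse, regard $T$ as a function on pairs $(J,B)$. Take $s$ oriented edges of this function, the $t$th running from $(J_t,B_t)$ to $(J'_t,B'_t)$ on the $t$th copy of the ground sets. Call the elements of $B'_t\setminus B_t$ *entering* and those of $B_t\setminus B'_t$ *leaving*.

*Claim.* If the entering elements can be matched bijectively with the leaving ones so that the matching connects all $s$ copies, then $\bigsqcup_tJ_t$ and $\bigsqcup_tJ'_t$ are equal or adjacent.

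To prove this, let weights $p$ on the copies of $E'$ and $w$ on the copies of $E$ expose the $s$ edges. Let the bases of $\mathsf M$ be the transversals of the matched pairs and of the singletons in the sets $B_t\cap B'_t$. Choose one endpoint of each edge. The chosen column sets form a basis exactly when matched copies make the same choice, that is, when all endpoints are initial or all are terminal. Hence the maximisers of $T^{\otimes s}x^{w,\mathsf M}+p(\cdot)$ are exactly $\bigsqcup_tJ_t$ and $\bigsqcup_tJ'_t$. Proposition 2 gives the claim.

Suppose first that every edge has $J=J'$ or $B=B'$. Each gradient jump of
$$\Psi(p,w)=\max_{J,B}\{T_{J,B}+p(J)+w(B)\}$$
then involves only $p$ or only $w$. As in Lemma 12, the mixed distributional derivatives vanish, so $\Psi(p,w)=\Psi(p,0)+\Psi(0,w)-\Psi(0,0)$. Comparing affine pieces gives $T_{J,B}=\alpha(J)+\beta(B)$. Applying $T$ to a matroid with a single basis $B$, chosen with $\beta(B)$ real, shows that $\alpha$ is a valuated matroid. This is case 1.

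Otherwise, some edge $\rho$ has $J\ne J'$ and $B\ne B'$. Suppose that $|B\triangle B'|\ge2$. Take copies $1,2$ of $\rho$ forwards and copies $3,4$ backwards. Match the copies of one element of $B\triangle B'$ along $13$ and $24$, and those of every other element along $14$ and $23$. This connects all four copies, yet the two sets in the claim differ in at least four elements. Hence $|B\triangle B'|=1$. Using one forward and one backward copy, the claim now gives $|J\triangle J'|=1$.

Passing to $T^*$ exchanges cases 2 and 3, so we may assume that $\rho$ runs from $(J,B)$ to $(J+a,B+i)$. Take any edge, from $(J_1,B_1)$ to $(J'_1,B'_1)$. Match each of its leaving elements with $i$ in a new forward copy of $\rho$, and each entering element with $i$ in a new backward copy. The claim gives
$$|J'_1\setminus J_1|+|B_1\setminus B'_1|=|J_1\setminus J'_1|+|B'_1\setminus B_1|=1.$$
Thus $B_1\cup(E'\setminus J_1)$ and $B'_1\cup(E'\setminus J'_1)$ are adjacent. By Proposition 2, case 2 holds. ∎

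## 6 Discussion

Simple projections were introduced for the regularity of their fibres. Theorem 13 shows that they also form a class in which the classical rigidity of maps between Grassmannians survives tropicalisation. For phylogenetic data, the tree-preserving maps are described by a grouping of the leaves and at most $N$ real parameters. Optimising over them gives a distance with a direct interpretation on leaves, and by Corollary 16 it differs from the ambient one.

Several questions remain open. We have not classified the non-simple matrices between two fixed Dressians, and Example 17 shows that valuated matroids alone will not describe them. Theorem 13 restricts the simple projections between tropical Grassmannians, but does not decide which block projections preserve realisability. Finally, our argument uses all star trees, so it does not apply to maps that are only required to preserve ultrametric trees.
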